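# Optimal Reductions to Classification, for Ranking and for Every Finite Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robustly a prediction problem with finitely many labels and predictions can be reduced to binary classification. The main theorem identifies the best ratio $\rho$ for which some adaptive reduction turns binary regret $r$ into regret at most $\rho r$. It equals the cost of certifying an optimal prediction to a classifier that answers correctly. Thus inconsistent answers, such as cycles in a tournament, cost nothing for any loss. For ranking $n$ items, the best ratio is $1$ for the AUC, $\Theta(\log n)$ for NDCG, $\Theta(n)$ for the Kendall loss, between $\Omega(n)$ and $O(n\sqrt{\log n})$ for average precision, and $2^{\Theta(n)}$ for reciprocal rank. The lower bounds hold whatever binary problems the reduction creates.

## 1 Introduction

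We ask which ranking problems are no harder than classification. Balcan, Beygelzimer, Langford and Sorkin [BBLS06] gave the first answer. If quality is measured by the area under the ROC curve (AUC), a pairwise classifier with regret $r$ yields a ranking with regret at most $4r$, however many items there are. The constant was lowered to 2 [BBB+08] and, with randomization, to 1 [AM08].

The AUC is only one measure. Search results are usually judged by normalized discounted cumulative gain (NDCG), average precision or reciprocal rank, and full orderings by the Kendall loss. To settle the question for such a loss, one must optimize over all reductions: all binary problems that might be created, all ways of adapting them to earlier classifiers, and all ways of decoding the answers.

This paper carries out that optimization for every finite loss (Theorem 1). For ranking it gives the following ratios, where $1\le k<n$.

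| Measure | Best regret ratio |
|---|---|
| AUC | exactly $1$ |
| Recall at $k$ | $\Theta(1)$ |
| NDCG | $\Theta(\log n)$ |
| Precision at $k$ | $\Theta(n/k)$ |
| Kendall loss | $\Theta(n)$ |
| Average precision | $\Omega(n)$ and $O(n\sqrt{\log n})$ |
| Reciprocal rank | $2^{\Theta(n)}$ |

The first four rows come from a single formula that covers every position-discounted measure, and their upper bounds use only pairwise comparisons. We also show that every $[0,1]$-valued loss matrix of rank $d$ has ratio at most $2d$, which is the right order in the worst case. The general bound of the filter tree [BLR09] is half the number of predictions, which for ranking is $n!/2$.

Three remarks put these results in context.

**Tournaments and Relation to Certificates** The analysis in [BBLS06] has two parts. First, the AUC regret of an ordering is a sum of regrets over the pairs it gets wrong. Second, the classifier's tournament need not be an ordering, so it must be converted into one without adding much regret. Most of the work lies in the second part.

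We call an inequality like the first part a *certificate*. It is a list of binary claims about the label distribution, such that the regret of a prediction is at most the total amount by which the claims fail. Theorem 1 says that the second part can be done for every loss, at an arbitrarily small increase in the ratio. Designing a robust reduction therefore amounts to finding certificates, and no adversary needs to be considered.

**Relation to Regression** Ordering by regressed scores gives bounds of order $\sqrt r$ for discounted gains [CZ08, RTY11]. Our subject is the linear transform $r\to\rho r$. The lower bounds use distributions with near ties, and they do not exclude transforms with a square root or an additive term.

**Relation to sample and time complexity** The bounds compare realized regrets, and they allow arbitrary dependence among the labels of the items. The reductions train classifiers in sequence and output a randomized prediction. We bound the number of rounds when the certificates have bounded precision, and $O(n^2\log n)$ rounds suffice for NDCG. We make no general claim about running time or sample size.

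## 2 Preliminaries

A *problem* has a finite label set $Y$, a finite set $A$ of predictions, and a loss vector $\ell_a\in\mathbb R^Y$ for each $a\in A$. If $\alpha$ is a distribution on $A$ and $p$ a distribution on $Y$, the *regret* is

$$\operatorname{reg}(\alpha,p)=\mathbf E_{a\sim\alpha}\langle \ell_a,p\rangle-\min_{b\in A}\langle\ell_b,p\rangle .$$

Adding a function of $y$ alone to the loss does not change it. Under a distribution $D$ on $X\times Y$, the regret of a predictor is the average over $x$ of its regret for $p=D(\cdot\mid x)$. In ranking, $x$ describes the whole set of items. We write $t_+=\max(t,0)$.

A *question* is a vector $g\in\mathbb R^Y$. It turns the label $y$ into the binary label $\operatorname{sign}g(y)$ with weight $|g(y)|$. The answer $s\in\{-1,1\}$ then has weighted classification regret $\langle -sg,p\rangle_+$.

A *reduction* runs for finitely many rounds. Each round asks a finite list of questions, chosen according to the earlier answers. The complete transcript determines an output distribution $\alpha$. Along every transcript we require

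$$\sum_g|g(y)|\le1\qquad\text{for all }y .$$

So an example $(x,y)$ yields one binary example. It poses question $g$ about $x$ with probability $|g(y)|$, and otherwise is a dummy with a coin-flip label. Each round's classifier is trained after those of the earlier rounds. The regret on the induced binary distribution is

$$r=\mathbf E_x\sum_g\langle -s_g\,g,\;D(\cdot\mid x)\rangle_+ ,$$

where $s_g$ is the classifier's answer on $x$. A random choice among finitely many questions is modeled by asking all of them with scaled weights. The training procedure of [BBLS06], which draws a pair with different labels, is a one-round example.

A reduction has *ratio* $\rho$ if its regret is at most $\rho r$ for all $D$ and all classifiers. Equivalently, for every transcript and every $p$,

$$\operatorname{reg}(\alpha,p)\le\rho\sum_g\langle -s_g\,g,p\rangle_+ . \tag{1}$$

Let $\rho(\ell)$ be the infimum of the ratios of all reductions.

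A *certificate* is a distribution $\alpha$ on $A$ together with a finite list of *claims* $v\in\mathbb R^Y$ such that

$$\operatorname{reg}(\alpha,p)\le\sum_v\langle v,p\rangle_+\qquad\text{for all }p. \tag{2}$$

The claim $v$ asserts that $\langle v,p\rangle\le0$. The *cell* of the certificate is the set of $p$ at which all its claims hold, and its *cost* is $\max_y\sum_v|v(y)|$. A *cover* is a finite family of certificates whose cells together contain every distribution. Its cost is the largest cost of a member. Let $\kappa(\ell)$ be the infimum of the costs of all covers. These notions are homogeneous in $p$, so we also apply them to unnormalized $p\ge0$.

**Ranking losses** A ranking $\pi$ puts item $i$ in position $\pi(i)$. A loss is *positional* if $Y\subset\mathbb R^n$ is closed under permuting coordinates and

$$\ell_\pi(y)=-\sum_i\gamma_{\pi(i)}\,y_i,\qquad \gamma_1\ge\dots\ge\gamma_n ,$$

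up to a function of $y$. With $\bar y$ the mean coordinate of $y$, define its *spread* as

$$B=(\gamma_1-\gamma_n)\max_{y\in Y}\sum_i|y_i-\bar y| .$$

In the usual examples $y$ is the indicator of a set of $m$ relevant items, divided by a normalizer $Z_m$. The sum is then $2m(n-m)/(nZ_m)$, which gives:

| Measure | $\gamma_j$ | $Z_m$ | $B$ |
|---|---|---|---|
| AUC | $n-j$ | $m(n-m)$ | $2(n-1)/n$ |
| Recall at $k$ | $\mathbf 1(j\le k)$ | $m$ | $\Theta(1)$ |
| NDCG | $1/\log_2(j+1)$ | $\sum_{j\le m}\gamma_j=\Theta(m/\log(m+1))$ | $\Theta(\log n)$ |
| Precision at $k$ | $\mathbf 1(j\le k)$ | $k$ | $\Theta(n/k)$ |

For the *Kendall loss*, the label is itself a ranking, and the loss is the fraction of pairs on which it disagrees with $\pi$.

For the last two measures $Y=\{0,1\}^n$. The loss is one minus the measure, and the measure is zero at $y=0$. The *reciprocal rank* is $\max_i y_i/\pi(i)$. The *average precision* is

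$$\frac1{|y|}\sum_{i\le j}y_iy_j\,u_{ij}(\pi),\qquad u_{ij}(\pi)=\frac1{\max(\pi(i),\pi(j))},\qquad |y|=\sum_iy_i .$$

## 3 Canceling Disputed Claims: Regret Transform

In each round, Algorithm 1 presents one certificate to a classifier and records the sum of the claims that the classifier disputes. Algorithm 2 then weights the rounds so that the disputes cancel. The certificates are chosen so that almost all of the weight can be kept.

Fix a cover of cost $C>0$ and a number $\varepsilon\in(0,1)$. Let $V$ be the span of all the claims, and let $d=\dim V$. Let $\mathcal Z$ be the finite set of sums of sublists of a single certificate's claims. Every $z\in\mathcal Z$ has $\|z\|_\infty\le C$.

Choose $\Lambda\ge1/C$ so that, for every finite sequence $z_1,z_2,\ldots$ in $\mathcal Z$, the function

$$\theta\mapsto\sum_t(1-\langle z_t,\theta\rangle)_+ \tag{3}$$

attains its minimum over $\theta\ge0$ at a point with $\|\theta\|_1\le\Lambda$. Such a $\Lambda$ exists. The hyperplanes $\langle z,\theta\rangle=1$, for $z\in\mathcal Z$, cut the orthant into pointed polyhedra on which (3) is affine and nonnegative, so the minimum is attained at one of their finitely many vertices.

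Let $K$ be the orthogonal projection of $\{\theta\ge0:\|\theta\|_1\le\Lambda\}$ onto $V$. This is a $d$-dimensional convex body. Projection preserves inner products with claims, so every point of $K$ satisfies all the claims of some certificate. Set

$$\eta=\frac{\varepsilon}{10^4+2},\qquad \nu=\frac{\eta}{2C\Lambda},\qquad T=\left\lceil \frac{d\ln(1/\nu)}{\eta^2}\right\rceil,\qquad F_t(\theta)=\sum_{j\le t}\max(-\langle z_j,\theta\rangle,-1).$$

**Algorithm 1** Certify-Train (labeled examples, binary learning algorithm)

For $t=1,\dots,T$:

1. For each $x$, let $\theta_t$ be the mean of the density on $K$ proportional to $e^{-\eta F_{t-1}}$.
2. Take the first certificate in the cover whose claims hold at $\theta_t$, and call its prediction $\alpha_t$. For each of its claims $v$, ask the question $v/(CT)$ about $x$.
3. Train the classifier $c_t$ on these questions.
4. For each $x$, let $z_t$ be the sum of the claims that $c_t$ disputes, that is, answers with $+1$.

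**Algorithm 2** Cancel (unlabeled $x$, classifiers $c_1,\dots,c_T$)

1. Compute $\alpha_t$ and $z_t$ for $x$ as above.
2. Maximize $\sum_t\lambda_t$ over $\lambda\in[0,1]^T$, subject to $\sum_t\lambda_tz_t\le0$ in every coordinate.
3. Predict from $\alpha=\sum_t\lambda_t\alpha_t\big/\sum_t\lambda_t$.

**Theorem 1.** *For every problem,*

$$\rho(\ell)=\kappa(\ell).$$

*Given a cover of cost $C$, Algorithms 1 and 2 form a reduction with ratio $C/(1-\varepsilon)$. If all entries of the claims are multiples of $2^{-L}$ and $C\le2^L$, then $O\big(d^2(L+\log(2d/\varepsilon))/\varepsilon^2\big)$ rounds suffice.*

The reduction asks only scaled claims from the cover. In particular, pairwise certificates give a pairwise reduction.

*Proof.* Suppose a reduction has ratio $\rho$. By (1), each transcript gives a certificate with claims $-\rho s_gg$ and cost at most $\rho$. Each $p$ lies in the cell of a transcript whose answers are all correct for $p$. There are finitely many transcripts, so $\kappa(\ell)\le\rho(\ell)$.

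For the converse, note that the questions of Algorithm 1 have total weight at most 1 on each label. Fix $x$ and an arbitrary sequence of answers.

We first show that the linear program in Algorithm 2 has value at least $(1-\varepsilon)T$. By duality, its value is

$$\min_{\theta\ge0}\ \max_{\lambda\in[0,1]^T}\sum_t\lambda_t(1-\langle z_t,\theta\rangle)=\min_{\theta\ge0}\sum_t(1-\langle z_t,\theta\rangle)_+=T+\min_KF_T .$$

Let $W_t$ be the average of $e^{-\eta F_t}$ over $K$. Since $F_{t-1}$ is convex, the density used in round $t$ is log-concave. Under this density $-\langle z_t,\theta\rangle$ has mean $-\langle z_t,\theta_t\rangle$. This mean is nonnegative, because $z_t$ is a sum of claims that hold at $\theta_t$. Lemma 1 below therefore gives $W_t/W_{t-1}\le1+10^4\eta^2$, and so

$$W_T\le\exp(10^4\eta^2T).$$

Let $\theta^*$ minimize $F_T$ on $K$. The set $(1-\nu)\theta^*+\nu K$ occupies a fraction $\nu^d$ of $K$. On this set, each $\langle z_t,\theta\rangle$ is within $2\nu C\Lambda=\eta$ of its value at $\theta^*$. Hence

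$$W_T\ge\nu^d\exp\big(-\eta F_T(\theta^*)-\eta^2T\big).$$

Comparing the two bounds gives

$$F_T(\theta^*)\ge-(10^4+1)\eta T-\frac{d\ln(1/\nu)}\eta\ge-\varepsilon T,$$

as required.

Now let $p$ be any distribution. Let $R_t\ge0$ be $CT$ times the binary regret incurred in round $t$. An undisputed claim contributes $\langle v,p\rangle_+$ to $R_t$. A disputed claim contributes $\langle -v,p\rangle_+=\langle v,p\rangle_+-\langle v,p\rangle$. Thus (2) gives

$$\operatorname{reg}(\alpha_t,p)\le R_t+\langle z_t,p\rangle .$$

Multiply by $\lambda_t$ and add. Since $\sum_t\lambda_tz_t\le0$ and $\lambda_t\le1$,

$$\operatorname{reg}(\alpha,p)\le\frac{\sum_tR_t}{(1-\varepsilon)T}=\frac C{1-\varepsilon}\sum_t\frac{R_t}{CT}.$$

This is (1) with ratio $C/(1-\varepsilon)$. Letting $\varepsilon\to0$ and $C\to\kappa(\ell)$ proves the equality. (A cover of cost zero supplies a prediction that is always optimal, and no questions are needed.)

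It remains to bound $\Lambda$. A vertex with support $J$ solves a nonsingular system of $|J|$ equations $\langle z,\theta\rangle=1$, so $|J|\le d$. After multiplication by $2^L$, the system has integer entries of size at most $4^L$. Cramer's rule bounds the $\ell_1$ norm of the vertex by $d\cdot d!\cdot4^{Ld}$, which gives the stated number of rounds. ∎

To obtain reductions it is now enough to exhibit covers. The first construction applies to every loss.

**Theorem 2.** *Suppose $\ell_a(y)=\langle u_a,\phi(y)\rangle$ up to a function of $y$, where $u_a,\phi(y)\in\mathbb R^d$, $\|u_a-u_b\|_2\le R$ and $\|\phi(y)\|_2\le R'$. Then*

$$\rho(\ell)\le2\sqrt d\,RR' .$$

*In particular, if losses lie in $[0,1]$ and the vectors $\ell_a-\ell_b$ span a space of dimension $d$, then $\rho(\ell)\le2d$.*

*Proof.* Identify $f\in\mathbb R^d$ with the claim $y\mapsto\langle f,\phi(y)\rangle$, and identify $p$ with $\theta=\mathbf E_p\phi$.

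Fix an ordered orthonormal basis $e_1,\dots,e_d$. Choose $a$ so that the coordinates of $u_a$ are lexicographically smallest. For small $\tau>0$, give $a$ the claims

$$-Re_i\quad(1\le i\le d),\qquad\qquad \frac R{1-\tau}(e_i-\tau e_{i-1})\quad(2\le i\le d).$$

Their cost is at most $\frac{2R}{1-\tau}\max_y\sum_i|\langle e_i,\phi(y)\rangle|\le2\sqrt dRR'/(1-\tau)$.

To verify (2), it suffices to write each nonzero $f=u_a-u_b$ as a combination of the claims with coefficients in $[0,1]$. The first nonzero coordinate $f_j$ is negative. Put $x_{d+1}=0$. For $i=d,\dots,j+1$, let $x_i$ and $x_i'$ be the positive and negative parts of $f_i+\tau x_{i+1}$. By induction, $x_i\le R/(1-\tau)$ and $x_i'\le R$. Finally put $x_j'=-f_j-\tau x_{j+1}$. Since $A$ is finite, this lies in $[0,R]$ for every $b$ once $\tau$ is small enough. Then

$$f=\sum_{i>j}x_i(e_i-\tau e_{i-1})-\sum_{i\ge j}x_i'e_i .$$

So every basis has a certificate, with $\tau$ below any prescribed bound.

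We must show that finitely many of these certificates suffice. Let $P_i$ be the projection onto the orthogonal complement of $e_1,\dots,e_i$, and put

$$N(e_1,\dots,e_k;\tau)=\{\theta:\ \|P_i\theta\|_2\le\tau\langle\theta,e_i\rangle\text{ for all }i\le k\}.$$

We prove by downward induction on $k$ that, for each orthonormal $e_1,\dots,e_k$, finitely many cells cover this set for some $\tau>0$. For $k=d$ the set lies in the cell just constructed.

For $k<d$, the hypothesis gives a number $\tau_e$ for each unit vector $e$ orthogonal to $e_1,\dots,e_k$. The open caps $\{x:\|x-\langle x,e\rangle e\|_2<\tau_e\langle x,e\rangle\}$ cover the unit sphere of that complement. Choose a finite subcover, and let $\tau$ be the least of its $\tau_e$. Then $N(e_1,\dots,e_k;\tau)$ lies in the union of the corresponding sets $N(e_1,\dots,e_k,e;\tau_e)$. The case $k=0$ is all of $\mathbb R^d$, so Theorem 1 gives the first bound.

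For the second bound, let $Q$ be the convex hull of the vectors $\ell_a-\ell_b$. It is centrally symmetric, so John's theorem [J48] gives a Euclidean structure on its span whose unit ball $E$ satisfies $Q\subseteq E\subseteq\sqrt d\,Q$. Take $u_a=\ell_a-\ell_{a_0}$ for a fixed $a_0$, and let $\phi(y)$ represent evaluation at $y$. Evaluation is bounded by 1 on $Q$, so we may take $R=1$ and $R'=\sqrt d$. ∎

**Corollary 1.** *The best ratio is at most $\sqrt2\,n$ for the Kendall loss, $O(n\sqrt{\log n})$ for average precision, and at most $2^{n+1}$ for reciprocal rank.*

*Proof.* For $i<j$, let $\pi_{ij}$ indicate that $\pi$ puts $j$ before $i$. Up to a function of $y$, the Kendall loss is

$$\binom n2^{-1}\sum_{i<j}\pi_{ij}\,\psi_{ij}(y),\qquad\psi_{ij}(y)=1-2y_{ij}. \tag{4}$$

Here $d=\binom n2$, $R=1/\sqrt d$ and $R'=\sqrt d$.

For average precision, $d=\binom{n+1}2$. The vector $(y_iy_j/|y|)_{i\le j}$ has norm at most 1, and $\sum_{i\le j}u_{ij}^2=\sum_{k\le n}1/k$.

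For reciprocal rank, use $d\le|Y|=2^n$. ∎

Positional losses have much cheaper certificates, made of pairwise claims.

**Theorem 3.** *A positional loss with spread $B$ has a cover of cost at most $30B$ in which every claim is a multiple of some $y_j-y_i$. Hence $\rho(\ell)\le30B$.*

*Proof.* We give each ranking a certificate. Number the items in that ranking's order, and let $\mu=\mathbf E_py$. Let $r_k(\mu)$ be the sum of the $k$ largest coordinates of $\mu$ minus the sum of the first $k$. Sorting by $\mu$ maximizes all prefix sums at once, so the regret of the ranking is $\sum_{k<n}(\gamma_k-\gamma_{k+1})r_k(\mu)$.

*Claim.* For each $k$ there are weights $w_{ij}\ge0$ on pairs, totaling at most 30 at each item, such that for all $\mu$,

$$r_k(\mu)\le\sum_{i<j}w_{ij}(\mu_j-\mu_i)_+ .$$

Given the claim, add these weights with coefficients $\gamma_k-\gamma_{k+1}$, and use the resulting $w_{ij}(y_j-y_i)$ as claims. The cell contains every $p$ for which $\mu$ is sorted, so the $n!$ certificates form a cover. Since $|y_j-y_i|\le|y_i-\bar y|+|y_j-\bar y|$, its cost is at most $30B$.

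To prove the claim, observe that each side is the integral over $t$ of its value at the 0–1 vector $(\mathbf 1(\mu_i>t))_i$. We may therefore assume that $\mu$ is a 0–1 vector. Then $r_k$ is the smaller of two counts: the 0s in the first $k$ positions, and the 1s in the others. The right side is the total weight of *inversions*, meaning pairs with a 0 ahead of a 1.

Extend the list upward with 1s and downward with 0s. This creates no inversions. Moving away from the cut after position $k$, divide the upper part into blocks $U_0,U_1,\dots$ and the lower part into blocks $V_0,V_1,\dots$, with $|U_j|=|V_j|=2^j$.

Give weight $6/2^j$ to each pair between $U_j$ and $U_{j+1}$, and to each pair between $V_j$ and $V_{j+1}$. Give weight $12/2^j$ to each pair between $U_j$ and $V_j$. The total at any item is at most $6+12+12=30$.

Let $a_j$ be the fraction of 0s in $U_j$, and $b_j$ the fraction of 1s in $V_j$. The inversions have weight

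$$6\sum_j2^{j+1}a_{j+1}(1-a_j)+6\sum_j2^{j+1}b_{j+1}(1-b_j)+12\sum_j2^ja_jb_j .$$

Let $J$ be the last index with $a_J>1/2$, or $-1$ if there is none. Define $J'$ from $b$ in the same way. By symmetry assume $J\le J'$. We show that the weight is at least the number of 0s above the cut.

For $j>J$ we have $1-a_j\ge1/2$, so the first term is at least the number of 0s in $U_{J+2},U_{J+3},\dots$. If $J=-1$, the single item of $U_0$ is a 1 and we are done. Otherwise $U_0,\dots,U_{J+1}$ contain at most $3\cdot2^J$ further 0s. If $b_J>1/2$, the third term is at least $3\cdot2^J$. If $b_J\le1/2$, there is a $j\ge J$ with $b_j\le1/2<b_{j+1}$, and the second term is at least $3\cdot2^J$. ∎

**Auxiliary Lemma** The proof of Theorem 1 used one estimate. It needs log-concavity because the variable concerned can be very large.

**Lemma 1.** *Let $X$ be a linear function of a random vector with a log-concave density, and suppose $\mathbf EX\ge0$. Then for $0\le\eta\le1/10$,*

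$$\mathbf E\,e^{-\eta\max(X,-1)}\le1+10^4\eta^2 .$$

*Proof.* The integrand is nonincreasing in $X$, so we may shift $X$ to have mean zero. Let $\sigma^2$ be its variance. For every real $x$ we have $e^{-\eta\max(x,-1)}\le1-\eta x+\eta^2x^2$. This proves the lemma when $\sigma\le100$.

Suppose $\sigma>100$. We use three standard facts [LV07, Section 5]: $X$ has a log-concave density, this density is at most $1/\sigma$, and $\Pr[X\ge\mathbf EX]\ge1/e$. They give $\Pr[X\ge10]\ge1/e-1/10>1/4$. The expectation is therefore at most $\frac34e^\eta+\frac14e^{-10\eta}$. This is convex in $\eta$, and it is at most 1 at both $\eta=0$ and $\eta=1/10$. ∎

## 4 Lower Bounds

All our lower bounds start from a distribution at which many predictions tie, and break the ties by successively smaller perturbations. A certificate must spend separate claims on each perturbation.

Fix a distribution $p$ on $Y$ and functions $\chi_1,\dots,\chi_N:Y\to[-1,1]$. Let $A_0$ be the set of optimal predictions for $p$. At step $j$, consider the function $a\mapsto\mathbf E_p[\chi_j\ell_a]$ on $A_{j-1}$. Its minimizers form the set $A_j$ of *survivors*. The difference between its maximum and its minimum is the *width* $\Delta_j$.

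**Theorem 4.** *For every such sequence, $\rho(\ell)\ge\Delta_1+\dots+\Delta_N$.*

*Proof.* Put $\chi_0=1$ and $p_t=p\cdot\sum_{j=0}^Nt^j\chi_j$. For small $t>0$ this is nonnegative, and its optimal predictions are $A_N$. In any cover, some certificate has $p_t$ in its cell for a sequence $t\to0^+$. Its prediction $\alpha$ is supported on $A_N$.

Define the *level* of one of its claims $v$ as the first $j$ with $\mathbf E_p[\chi_jv]\ne0$, or infinity if there is none. This first nonzero value is negative.

Fix $j\ge1$ and apply (2) to

$$q=p\cdot\Big(\sum_{i<j}t^i\chi_i-t^j\chi_j\Big)$$

with $t$ small. Comparison with a maximizer at step $j$ shows that $\operatorname{reg}(\alpha,q)\ge t^j\Delta_j$. Claims of level below $j$ have $\langle v,q\rangle<0$, and claims of level above $j$ have $\langle v,q\rangle=0$. Therefore

$$\Delta_j\le\sum_{v\text{ of level }j}|\mathbf E_p[\chi_jv]|\le\sum_{v\text{ of level }j}\mathbf E_p|v| .$$

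Summing over $j$ bounds $\sum_j\Delta_j$ by the cost of the certificate. Now apply Theorem 1. ∎

Call a function on $A$ *available* if it equals $a\mapsto\mathbf E_p[\chi\ell_a]$ plus a constant, for some real function $\chi$. By rescaling $\chi$, a step can minimize or maximize any available function. We will use some steps only to arrange the survivors, and ignore their widths.

**Theorem 5.** *The following lower bounds hold.*

1. *For a positional loss, $\rho(\ell)\ge\frac n{2(n-1)}B$. Hence $B/2\le\rho(\ell)\le30B$.*
2. *For the Kendall loss, $\rho(\ell)=\Omega(n)$.*
3. *For average precision, $\rho(\ell)=\Omega(n)$.*
4. *For reciprocal rank, $\rho(\ell)\ge(3/2)^n/n^{O(1)}$.*

For the AUC, part 1 gives $\rho(\ell)\ge1$. So the ratio 1 of [AM08] cannot be improved by adaptivity or by other questions. In parts 2–4 we assume $n$ is large.

*Proof of part 1.* Let $p$ be uniform on the permutations of a label attaining the maximum in $B$. All rankings tie. Put $\delta=\sum_i|y_i-\bar y|/(n-1)$ and $\chi_j=\operatorname{sign}(y_j-\bar y)$. By symmetry, $\mathbf E_p[\chi_j(y_i-\bar y)]$ is $\delta(n-1)/n$ for $i=j$ and $-\delta/n$ otherwise. Thus

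$$\mathbf E_p[\chi_j\ell_\pi]=\text{constant}-\delta\gamma_{\pi(j)} .$$

Step $j$ gives item $j$ the largest remaining discount, so the widths sum to $\delta\sum_j(\gamma_j-\gamma_n)$. With $-\chi_j$ in place of $\chi_j$, they sum to $\delta\sum_j(\gamma_1-\gamma_j)$. The average of the two sums is $\delta n(\gamma_1-\gamma_n)/2$. ∎

*Proof of part 2.* Give each item an independent fair bit $t_i$. Sort by these bits, break ties by index, and then reverse the whole order with probability $1/2$. Let $p$ be the law of the result. Because of the reversal, all rankings tie.

Before the reversal, $\psi_{ij}=1-2t_i(1-t_j)$. This has degree two, with Fourier coefficient $\pm1/2$ on $\{i,j\}$. Every polynomial $f$ of degree two in fair bits satisfies $(\mathbf Ef^2)^{1/2}\le e^2\,\mathbf E|f|$ [O14, Theorem 9.22]. Reversal only negates $\psi$, so for every vector $c$,

$$\mathbf E_p\Big|\sum_{i<j}c_{ij}\psi_{ij}\Big|\ge\frac{\|c\|_2}{2e^2}.$$

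By the Hahn–Banach theorem, for every $c$ there is a $\chi$ with

$$\mathbf E_p[\chi\psi_{ij}]=c_{ij}\ \text{ for all }i<j,\qquad\|\chi\|_\infty\le2e^2\|c\|_2 . \tag{5}$$

By (4), every affine function of the indicators $\pi_{ij}$ is available.

Write $[i\prec j]$ for the indicator that $i$ precedes $j$. We can require $i$ to precede $j$ by minimizing $1-[i\prec j]$. We can require the cyclic order $(i,j,k)$ by minimizing $2-[i\prec j]-[j\prec k]-[k\prec i]$.

Following Maksimenko [M17], we encode bits $x_i=[a_i\prec b_i]$ with pairs of items $a_i,b_i$. Unused items are fixed at the end. For all $i<j$, require $a_j\prec b_i$ and the cyclic orders $(a_i,b_j,b_i)$ and $(a_i,b_j,a_j)$. These four items then have exactly four permitted orders:

| $(x_i,x_j)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| order | $b_ja_jb_ia_i$ | $a_jb_ia_ib_j$ | $a_ib_ja_jb_i$ | $a_ja_ib_jb_i$ |

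Every bit string occurs. To realize it, list the $a_i$ with $x_i=1$, then the pairs $b_ia_i$ with $x_i=0$, then the $b_i$ with $x_i=1$, each group by decreasing index. So survivors correspond to bit strings, and $[a_i\prec a_j]=x_i(1-x_j)$ for $i<j$. In particular, we can now minimize any quadratic polynomial in the bits.

Choose $M=2^m$ with $8M\le n<16M$. Use a bit $x_\beta$ for each nonzero $\beta\in\mathbb F_2^m$. If $\beta$ has at least two nonzero coordinates, write $\beta=\beta_1+\beta_2$ with both summands of smaller weight, take a new auxiliary bit $w$, and minimize

$$(x_{\beta_1}+x_{\beta_2}-x_\beta-2w)^2 .$$

This forces $x_\beta=\beta\cdot\xi \pmod 2$ for some $\xi\in\mathbb F_2^m$. Make a second copy, with later indices, in which $x'_{\beta'}=\beta'\cdot\xi'$, and put $x'_0=0$. We have used fewer than $4M$ bits, and the survivors correspond to all pairs $(\xi,\xi')$.

For nonzero $\zeta,\zeta'$, orthogonality of characters gives

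$$-\sum_{\beta\ne0}\sum_{\beta'}(-1)^{\beta\cdot\zeta+\beta'\cdot\zeta'}x_\beta(1-x'_{\beta'})=\frac{M^2}4\,\mathbf 1(\xi=\zeta,\ \xi'=\zeta').$$

Each product $x_\beta(1-x'_{\beta'})$ indicates the order of a different pair of items. So the left side is an affine function of the $\pi_{ij}$ whose coefficient vector has norm at most $M$. By (4) and (5), minimizing it is a step of width at least $M/\big(8e^2\binom n2\big)$, and this step removes only the survivor $(\zeta,\zeta')$. There are $(M-1)^2$ such steps, with total width $\Omega(n)$. ∎

For the last two parts, let $p$ be uniform on $\{0,1\}^n$, so that all rankings tie. Let $S_k$ be the set of items in the first $k$ positions. Put $c_k=1/(k(k+1))$ for $k<n$, and $c_n=1/n$.

*Proof of part 3.* The functions $y_iy_j/|y|$ are linearly independent, so every affine function of the $u_{ij}$ is available. Note that $u_{ij}=\sum_kc_k\mathbf 1(i,j\in S_k)$.

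Take disjoint sets $G,H$ of $b=\lfloor n/4\rfloor$ items each, and call the other items fillers. Let $s=n-2b+2$. Call positions 1 and 2 the *head*, and the positions after $s$ the *tail*. We arrange the survivors in four steps.

1. Minimize $\sum_kc_k(|S_k\cap(G\cup H)|-2)^2$, which is affine in $u$. The rankings with fillers in positions $3,\dots,s$ minimize every term, and only they survive.

2. For two fillers $e,e'$, minimize $u_{ee}-u_{e'e'}$. This puts $e'$ in position 3 and $e$ in position $s$. For $i\in G\cup H$, the linear function $h_i=(u_{e'i}-u_{ei})/(1/3-1/s)$ now indicates that $i$ is in the head. The linear function $f_i=u_{ei}-h_i/s$ is $0$ in the head and $1/\pi(i)$ in the tail.

3. Choose $w$ strictly between $1/(s+b)$ and $1/(s+b-1)$, and maximize $\sum_{i\in G}(f_i+wh_i)$. Then $G$ occupies one head position and the first $b-1$ tail positions. The set $H$ occupies the remaining head and tail positions.

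4. Choose distinct numbers $\beta_i$. If $i$ is the head item of $G$, a unique order of the rest of $G$ maximizes $\sum_{j\in G}\beta_jf_j$. Call the maximum $v_i$, and do the same for $H$. Maximize $\sum_{i\in G\cup H}(\beta_if_i-v_ih_i)$. Every head $\{i,j\}$ with $i\in G$ and $j\in H$ survives, and the head item of each group determines that group's order in the tail.

Let $x_{ij}$ indicate that the head is $\{i,j\}$. If $j\in H$ is in the tail, then $u_{ij}=u_{ej}$ for all $i\in G$. If $j$ is in the head, then $u_{ej}=1/s$. So on the survivors,

$$u_{ij}-u_{ej}=\sum_{i'\in G}Q_{ii'}\,x_{i'j},$$

where $Q_{ii}=1/2-1/s$ and $|Q_{ii'}|\le b/s^2$ for $i'\ne i$.

The off-diagonal entries in a row of $Q$ have total size at most $b^2/s^2\le1/4$, and the diagonal entries are at least $3/8$. Hence each row of $Q^{-1}$ has $\ell_1$ norm at most 8. It follows that $x_{ij}$ is a combination of off-diagonal entries of $u$ whose coefficients have total size at most 16.

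For $i\ne j$, the function $\chi=-(|y|/n)(2y_i-1)(2y_j-1)$ is bounded by 1 and satisfies

$$\mathbf E_p[\chi\ell_\pi]=\text{constant}+\frac{u_{ij}(\pi)}{4n}.$$

Thus minimizing $x_{ij}$ is a step of width $1/(64n)$, as long as another head remains. Removing all heads but one gives $\rho(\ell)\ge(b^2-1)/(64n)$. ∎

*Proof of part 4.* The loss is $\sum_jc_j\prod_{i\in S_j}(1-y_i)$. The products $\prod_{i\in S}(1-y_i)$ are linearly independent, so $\sum_jf(S_j)$ is available for every set function $f$.

Fix an item $e$ and let $k=\lfloor n/3\rfloor$. Minimizing $\mathbf 1(e\in S_k)+\mathbf 1(e\notin S_{k+1})$ puts $e$ in position $k+1$. For each $k$-set $S$ not containing $e$, let $\chi_S=y_e\prod_{i\in S}(1-2y_i)$. On the survivors,

$$\mathbf E_p[\chi_S\ell_\pi]=c_k\,2^{-k-1}\,\mathbf 1(S_k=S).$$

Indeed, longer prefixes contribute zero because they contain $e$, and a prefix that omits an item of $S$ contributes zero by independence. Removing all choices of $S_k$ but one gives

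$$\rho(\ell)\ge\left(\binom{n-1}k-1\right)\frac{2^{-k-1}}{k(k+1)}\ge\frac{(3/2)^n}{n^{O(1)}} .\qquad∎$$

**The number of rounds** For positional losses, ratio $32B$ is attainable in $O(n^2\log n)$ rounds. Scale so that $\gamma_1-\gamma_n=B=1$, and round the weights of Theorem 3 up to multiples of $1/n$. The cost is now at most 31. Each $z\in\mathcal Z$ has the form $y\mapsto\langle c,y\rangle$, where $c\in\mathbb Z^n/n$, $\sum_ic_i=0$ and $|c_i|\le31$.

By Cramer's rule, $\sum_t(1-\langle c_t,\mu\rangle)_+$ has a minimizer $\mu\in\mathbb R^n$ of norm $2^{O(n\log n)}$. With $p$ and $\chi_j$ as in part 1, the nonnegative vector $\theta=(n-1)\,p\cdot\sum_j(|\mu_j|+\mu_j\chi_j)$ satisfies $\langle z,\theta\rangle=\langle c,\mu\rangle$. So we may take $\Lambda=2^{O(n\log n)}$, $d\le n$ and $\varepsilon=1/32$ in Theorem 1.

## 5 Relation to Other Related Work

Ailon and Mohri [AM08] showed that QuickSort attains ratio 1 for the AUC in a single training round. This is the closest precedent for the statement that inconsistent answers cost nothing. They also bound the *loss* of QuickSort within a factor of 2 for a family of measures that includes the Kendall loss. Theorem 5 shows that no reduction has a comparable bound on Kendall *regret*. The weights in their family depend on positions in the true ranking, whereas the discounts here depend on positions in the predicted one.

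Beygelzimer, Langford and Ravikumar [BLR09] gave adaptive reductions with a constant ratio for multiclass classification and ratio $|A|/2$ for arbitrary costs, as well as constant lower bounds for the multiclass case. They divide the binary regret by the expected total weight, whereas we pad the total weight to 1. Their convention can only increase $r$, so our upper bounds hold under it too.

Frongillo and Waggoner [FW21] proved that consistent polyhedral surrogates have linear regret bounds. There the surrogate is given, while Theorem 1 optimizes over all adaptive choices of binary problems. Ramaswamy, Agarwal and Tewari [RAT13] used the rank of the loss matrix to construct least-squares surrogates for ranking. Theorem 2 uses the same parameter to obtain a linear transform.

Several ingredients of our proofs have earlier sources. Certificates characterize polynomial query complexity in exact learning [HPRW96]. Choosing each round so that the response lies in a prescribed halfspace is the idea of Blackwell approachability [B56]. Recovering an exact mixture from the resulting constraints follows Papadimitriou and Roughgarden [PR08]. The shrunken-copy volume argument is that of Blum and Kalai [BK99]. Alon, Moran and Moran [AMM26] use log-concave weights in a different ranking problem, sorting from counterexamples.

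The factor $\sqrt{\log n}$ for average precision and the base of the exponential for reciprocal rank remain undetermined.
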